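# The Price of the Upper Bound: Runtime Lower Bounds for a Mixed-Integer Evolution Strategy Started Far from the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolution strategies (ES) for mixed-integer optimization commonly keep the standard deviations of the integer variables above a lower bound. Hamano, Uchida, and Shirakawa showed that the resulting (1+1)-LB-ES can converge prematurely. They also showed that (1+1)-LUB-ES, which adds an upper bound, converges linearly for suitable parameters if the integer variables start at their optimum. We prove that their logarithmic runtime bound does not extend to general starting points.

Start with every coordinate at distance $\Theta(R)$ from the optimum and with an isotropic distribution of constant step-size. Let $T$ be the time until all integer variables are within $R/2$ of the optimum. For fixed parameters with target success rate below $1/2$, (1+1)-LB-ES has $\mathbb E[T]=\Theta(\log R)$. If the minimum integer mutation probability is small enough, (1+1)-LUB-ES has $\mathbb E[T]=R^{\Omega(1)}$ on SphereInt and, given at least two integer variables, on LexicoSphereInt. For the parameters of their experiments with the $1/5$-success rule in dimension $100+100$, the bound is $\Omega(R^{0.48})$.

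On SphereInt, under an explicit condition on the parameters, the exponent tends to $1$ as the number of integer variables grows. We also prove the upper bound $O(R)$, which under such a condition is attained from certain anisotropic initial distributions.

**Keywords:** mixed-integer black-box optimization, evolution strategies, step-size adaptation, lower bounds

## 1 Introduction

Step-size adaptation makes an evolution strategy insensitive to its initialization. On the sphere function, the expected hitting time of the (1+1)-ES depends only logarithmically on the initial distance and the initial step-size [1]. The same holds on smooth Polyak–Łojasiewicz functions [11]. On integer-valued OneMax, unit steps need time linear in the initial distance, while local search with self-adjusting step-sizes needs logarithmic time [2, 10].

Mixed-integer variants of CMA-ES round some coordinates of a Gaussian sample and bound the corresponding standard deviations from below [7, 14]. CatCMA with Margin [8] adds an upper bound: the mutation rate of an integer variable may grow only after a successful mutation of that variable. Because of this exception, its authors expected the rule to have little effect on the optimization of the integer variables.

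The work closest to ours is that of Hamano, Uchida, and Shirakawa [9], who isolated the two mechanisms in (1+1)-LB-ES and (1+1)-LUB-ES. They started both algorithms on LexicoSphereInt with optimal integer variables. In high dimension the first converges prematurely. The second, with a suitable target success rate, reaches accuracy $\epsilon$ in $\Theta(d_{\rm co}\log(1/\epsilon))$ expected iterations, and the initial distance and step-size enter the upper bound logarithmically. They left the runtime for the integer variables open.

Kötzing and Sander [13] later proved an exponential lower bound for a different hybrid algorithm with binary variables. Their bound is caused by interactions between the two variable types. They also describe positive results of Auger et al. for that algorithm on the separable SphereOneMax. We know of no earlier bound for the algorithms of [9] in terms of the initial distance of the integer variables.

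In this study, we show that the upper bound can slow the integer phase exponentially, even on the separable benchmarks of [9]. Start every coordinate at distance $\Theta(R)$, with an isotropic distribution of constant step-size. Let $T$ be the time until all integer variables are within $R/2$ of the optimum. Write $\alpha$ for the step-size increase factor, $1/s$ for the target success rate, and $p$ for the integer mutation probability at the lower bound.

- For all $\alpha>1$, $s>2$, and sufficiently small $p$, (1+1)-LUB-ES has $\mathbb E[T]=R^{\Omega(1)}$. This holds on SphereInt, and on LexicoSphereInt with at least two integer variables (Theorem 1).
- On SphereInt, fix $d_{\rm co}$, take the recommended $p=1/(d_{\rm co}+d_{\rm in})$, and suppose $\alpha^{-4}+3\alpha^{4/(s-1)}<4$. Then the exponent tends to $1$ as $d_{\rm in}\to\infty$. If the initial step-size equals the lower bound, slow runs have probability tending to one for $R$ up to a stretched exponential in $d_{\rm in}$ (Theorem 2 and Corollary 1).
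- For fixed parameters with $s>2$, (1+1)-LUB-ES has $\mathbb E[T]=O(R)$, whereas (1+1)-LB-ES has $\mathbb E[T]=\Theta(\log R)$ (Theorem 3).

The cause is that all standard deviations share one success signal. While the step-size grows, the upper bound holds back any integer variable that happens not to mutate. Once that variable mutates regularly, its standard deviation changes by the same factors as the others, so it does not catch up. The algorithm thereby turns a sphere into an ill-conditioned quadratic, on which the (1+1)-ES is known to be slow [12]. Our task is to prove that this ill-conditioning arises and that it lasts.

## 2 Formulations

### 2.1 Notation

There are $d=d_{\rm co}\ge1$ continuous variables and $n=d_{\rm in}\ge1$ integer variables, and $N=d+n$. The standard normal distribution function is $\Phi$, the Euclidean norm is $\|\cdot\|$, and $x^+=\max\{x,0\}$. The symbols $\Pr_t$ and $\mathbb E_t$ denote conditioning on all mutations before iteration $t$.

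### 2.2 Algorithms

The parameters are $\alpha>1$, $s>2$, and $p\in(0,1/2]$. Put
$$\beta=\alpha^{1/(s-1)},\qquad \sigma_{\rm LB}=-\frac1{2\Phi^{-1}(p/2)}\in(0,1).$$
The state consists of the elitist solution $(m_t,\mu_t)\in\mathbb R^d\times\mathbb Z^n$, the step-size $\sigma_t$, and the integer standard deviations $\tau_{t,i}\ge\sigma_{\rm LB}$. The diagonal matrix of [9] has entries $D_{t,i}=\tau_{t,i}/\sigma_t$.

Iteration $t$ draws independent standard normal vectors $\xi_t$ and $\eta_t$ and sets
$$u_t=\sigma_t\xi_t,\qquad w_{t,i}=\lfloor\tau_{t,i}\eta_{t,i}+1/2\rfloor .$$
Thus $\Pr_t(w_{t,i}\ne0)\ge p$, with equality when $\tau_{t,i}=\sigma_{\rm LB}$. The iteration is a *success* if $(m_t+u_t,\mu_t+w_t)$ is no worse than the elitist solution, which it then replaces. We denote the conditional success probability by $P_t$. In this notation, Algorithms 1 and 2 of [9] make the following updates.

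| Outcome | $\sigma_{t+1}$ | $\tau_{t+1,i}$ in (1+1)-LB-ES | $\tau_{t+1,i}$ in (1+1)-LUB-ES |
|---|---|---|---|
| success, $w_{t,i}\neq0$ | $\alpha\sigma_t$ | $\alpha\tau_{t,i}$ | $\alpha\tau_{t,i}$ |
| success, $w_{t,i}=0$ | $\alpha\sigma_t$ | $\alpha\tau_{t,i}$ | $\tau_{t,i}$ |
| failure | $\sigma_t/\beta$ | $\max\{\sigma_{\rm LB},\tau_{t,i}/\beta\}$ | $\max\{\sigma_{\rm LB},\tau_{t,i}/\beta\}$ |

### 2.3 Problems

SphereInt is the function $\|x\|^2+\|z\|^2$. LexicoSphereInt ranks solutions by $\|z\|^2$ and breaks ties by $\|x\|^2$.

To treat the two together, we call all coordinates *relevant* on SphereInt, and only the integer coordinates relevant on LexicoSphereInt. Let $y_t$ collect the relevant coordinates of the elitist solution, and let $v_t$ collect their mutations. The *scale* $\rho_{t,j}$ of a relevant coordinate is $\sigma_t$ if it is continuous and its $\tau$-value otherwise. Define
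$$F_t=\|y_t\|^2,\qquad M_t=\max_j\rho_{t,j},\qquad L_t=2\langle y_t,v_t\rangle,\qquad Q_t=\|v_t\|^2 .$$
On both problems, $L_t+Q_t<0$ implies success, and success implies $L_t+Q_t\le0$. Hence $F_t-F_{t+1}=(-L_t-Q_t)^+$.

A *standard start at distance* $R\ge1$ has all entries of $m_0$ and $\mu_0$ in $[R,3R]$ in absolute value, and $\tau_{0,i}=\sigma_0\ge\sigma_{\rm LB}$ for all $i$. The SphereInt experiment in [9] draws its initial solution from the case $R=1$. We study
$$T=\inf\{t:\ |\mu_{t,i}|\le R/2\text{ for all }i\}.$$
A lower bound on $T$ also applies to every target that requires optimal integers.

## 3 Analysis

Unless stated otherwise, asymptotic notation refers to $R\to\infty$ with $\alpha,s,p,d,n$ fixed, and with $\sigma_0$ fixed for a standard start. Appendix A lists the standard facts that we use. Appendix B proves the propositions, and Appendix C proves the theorems and corollaries. No result of [9] is needed.

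### 3.1 Useful Properties of the Success Rule

We begin with three estimates for a single iteration. Part (b) is a version, allowing rounding and unequal scales, of a familiar small-step estimate; compare [11, Lemma 1].

**Proposition 1.** *For both algorithms and both problems, the following hold.*

*(a)* $P_t\le1/2$.

*(b) If $|y_{t,j}|\ge R/2$, then*
$$P_t\ge\frac12-\sqrt{\frac{4NM_t^2}{R\rho_{t,j}}}-\frac1{4\rho_{t,j}} .$$
*The last term can be omitted if coordinate $j$ is continuous.*

*(c) Suppose $|y_{t,j}|\ge R/2$. Let $A$ be an event, determined by the magnitudes $(|v_{t,i}|)_i$, on which $|v_{t,j}|\ge1$. Then*
$$\Pr\nolimits_t\bigl(A,\ Q_t\le R/2,\ L_t+Q_t\le-R/2\bigr)\ge\tfrac14\bigl(\Pr\nolimits_t(A)-8NM_t^2/R\bigr).$$

For a standard start, let $K=\lceil\log_\beta(\sigma_0/\sigma_{\rm LB})\rceil$. By (a), the first $K$ iterations all fail with probability at least $2^{-K}$. In that case the elitist solution is unchanged, and
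$$\tau_{K,i}=\sigma_{\rm LB}\ \text{ for all }i,\qquad \sigma_{\rm LB}/\beta<\sigma_K\le\sigma_{\rm LB}.\tag{1}$$

The next proposition limits the sum of the squared scales. Bounds of this kind are standard for direct search with a sufficient-decrease test [5]. Our algorithms have no such test. Following the idea of Glasmachers [4], we obtain the decrease from the success probability and anti-concentration.

**Proposition 2.** *There is a constant $C$, depending only on $\alpha$ and $s$, such that for both algorithms, both problems, any initial state, and any bounded stopping time $\nu$,*
$$\mathbb E\sum_{t<\nu}M_t^2\le C\,(F_0+M_0^2+\mathbb E\nu).$$

We control small step-sizes by exponential drift in the style of Hajek [6]. Define
$$\psi_q(k)=q\alpha^{-k}+(1-q)\beta^k .$$
We have $\psi_q(0)=1$ and $\psi_q'(0)=(1-qs)\log\beta$. So if $q>1/s$, then $\psi_q(k)<1$ for all small $k>0$.

**Proposition 3.** *Let $X_t$ be a fixed positive multiple of $\sigma_t$, let $\zeta$ be a stopping time, and let $H\in(0,\infty]$. Suppose $k>0$ and $\gamma=\psi_q(k)<1$. If $P_t\ge q$ whenever $t<\zeta$ and $X_t\le H$, then*
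$$\mathbb E\bigl[X_t^{-k}\mathbf 1_{\{t\le\zeta\}}\bigr]\le\gamma^tX_0^{-k}+\frac{(\beta/H)^k}{1-\gamma}.$$

Finally, we need the probability that selected variables do not mutate. Let $J_t$ be a set of integer coordinates determined by the current state. The *frozen process* replaces $w_{t,i}$ by $0$ for $i\in J_t$ and otherwise follows the algorithm. We mark its probabilities and expectations by a tilde. The proofs of Propositions 1 and 3 apply to it unchanged, provided coordinate $j$ is not frozen.

**Proposition 4.** *Suppose that in the frozen process $2\Phi(-1/(2\tau_{t,i}))\le\bar p<1$ for all $t$ and $i\in J_t$. Let $\nu$ be a bounded stopping time and $Z=\sum_{t<\nu}|J_t|$. If an event $G$ is determined by time $\nu$ and $\widetilde\Pr(G)>0$, then*
$$\Pr(G)\ge\widetilde{\mathbb E}\bigl[\mathbf 1_G(1-\bar p)^Z\bigr]\ge\widetilde\Pr(G)\,(1-\bar p)^{\widetilde{\mathbb E}[Z]/\widetilde\Pr(G)} .$$

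### 3.2 Polynomial Lower Bound for (1+1)-LUB-ES

Two coordinates keep the ratio of their scales as long as both mutate and stay above the lower bound. The following proposition bounds the probability that this state ends.

**Proposition 5.** *Let $k\in(0,1]$ and $\psi_{1/2}(k)<\gamma<1$. There are $B_0\ge1$ and $C_0$, depending only on $\alpha,s,N,k,\gamma$, such that the following holds for (1+1)-LUB-ES on either problem.*

*Let $\ell$ and $j$ be relevant coordinates, possibly equal, with $M_0\le\beta\rho_{0,\ell}$ and $B_0\le\rho_{0,j}\le\rho_{0,\ell}$. Put*
$$\delta=\frac{\rho_{0,j}}{\rho_{0,\ell}},\qquad X_t=\rho_{0,j}\frac{\sigma_t}{\sigma_0},\qquad \omega=\inf\{t\ge1:\ v_{t-1,\ell}\,v_{t-1,j}=0\text{ or }X_t<B_0\}.$$
*Then $\rho_{t,j}=X_t=\delta\rho_{t,\ell}$ and $M_t\le\beta\rho_{t,\ell}$ for $t<\omega$. Moreover, if $\zeta\le\omega$ is a stopping time with $|y_{t,j}|\ge R/2$ for $t<\zeta$, then for all $t$,*
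$$\mathbb E\bigl[X_t^{-k}\mathbf 1_{\{t<\zeta\}}\bigr]\le\gamma^tX_0^{-k}+C_0(R\delta^2)^{-k},\tag{2}$$
$$\Pr(\zeta=\omega\le t)\le C_0\bigl(X_0^{-k}+t\,(R\delta^2)^{-k}\bigr).\tag{3}$$
*The same holds for a frozen process in which $\ell$ and $j$ are never frozen.*

By (3), a ratio $\delta$ can persist for order $(R\delta^2)^k$ iterations. By Proposition 2, the coordinate with the smaller scale needs order $\delta^{-2}$ iterations to move by $R/4$. These two times balance at $R^{k/(1+k)}$. To create the required ratio, one integer variable need only avoid mutation for $O(\log R)$ iterations.

**Theorem 1.** *Consider (1+1)-LUB-ES from a standard start, either on SphereInt or on LexicoSphereInt with $n\ge2$. Let $k\in(0,1]$ and $\psi_{1/2}(k)<\gamma<1$, and put*
$$\kappa=\frac k{1+k},\qquad \theta=\frac{k\kappa}2\cdot\frac{\log(1-p)}{\log\gamma}.$$
*There is $c>0$, independent of $R$, such that for all large $R$,*
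$$\Pr(T>cR^{\kappa})\ge cR^{-\theta}.$$
*In particular, $\mathbb E[T]=\Omega(R^{\kappa-\theta})$.*

Admissible $k$ and $\gamma$ exist for every $\alpha>1$ and $s>2$, and they do not depend on $p$ or the dimensions. Since $\theta=O(p)$, the exponent is positive for small $p$. In particular, with $p=1/N$, no fixed choice of $\alpha$ and $s>2$ gives logarithmic expected runtime in high dimension.

### 3.3 Linear Lower Bound for (1+1)-LUB-ES

On SphereInt a second mechanism can maintain the imbalance much longer. Far from the optimum, a unit change in one integer variable outweighs any quadratic term that is small compared with $R$. Such changes produce successes even if $\sigma_t$ is far too large for the continuous variables. Define
$$q_*=\frac14\left(1-(1-p)^n\Bigl(1-\frac{np}{1-p}\Bigr)^+\right).$$

**Proposition 6.** *On SphereInt, if $|\mu_{t,i}|\ge R/2$ for all $i$, then $P_t\ge q_*-2M_t\sqrt{N/R}$.*

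If $q_*>1/s$, these successes push $\sigma_t$ up to order $\sqrt R$. For the rest of this subsection we make the following assumption.

**Assumption A.** The numbers $q\in(0,1/4]$ and $k\in(0,4]$ satisfy $\psi_q(k)<1$, and $n$ and $p$ satisfy $q_*\ge q$.

The next proposition is the main step. Its proof plays the growth of $D_{t,i}^4$ at the lower bound against its decay under the upper bound.

**Proposition 7.** *Consider (1+1)-LUB-ES on SphereInt under Assumption A. Suppose that*
$$F_0\le9NR^2,\qquad \sqrt R\le\sigma_0\le R,\qquad |\mu_{0,i}|\ge3R/4\ \text{ and }\ \tau_{0,i}\le\alpha\ \text{ for all }i .$$
*There is a constant $C$, depending only on $\alpha,s,d,q,k$, such that for all $R\ge1$ and all integers $t^*\ge1$,*
$$\Pr(T\le t^*)\le C\bigl(n^7t^*R^{-k/4}\bigr)^{1/3}.$$

A standard start leads to such a state if, during the initial growth of the step-size, no integer variable mutates while its standard deviation is above $\sigma_{\rm LB}$.

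**Theorem 2.** *Consider (1+1)-LUB-ES on SphereInt from a standard start, under Assumption A. Let $\bar p=2\Phi(-1/(2\alpha\sigma_{\rm LB}))$. There is a constant $C$, depending only on $\alpha,s,d,q,k$, such that for all $R\ge1$ and all integers $t^*\ge1$,*
$$\Pr(T>t^*)\ge2^{-K}R^{-\vartheta}\Bigl(1-C\bigl(n^7t^*R^{-k/4}\bigr)^{1/3}\Bigr),\qquad \vartheta=C\,np\log\frac1{1-\bar p}.$$
*In particular, $\mathbb E[T]=\Omega(R^{k/4-\vartheta})$.*

**Corollary 1.** *Consider (1+1)-LUB-ES on SphereInt from a standard start, with $p=1/(d+n)$. Fix $\alpha,s,d$, and $k\in(0,4]$ such that $\psi_{1/4}(k)<1$.*

*(a) For each sufficiently large $n$, we have $\mathbb E[T]=\Omega(R^{k/4-\vartheta})$, where $\vartheta\le n^{-1/\alpha^2+o(1)}$ as $n\to\infty$.*

*(b) Let $\sigma_0=\sigma_{\rm LB}$ and fix $0<c<1/\alpha^2$. Then $\Pr(T>R^{k/4}/n^8)\to1$ as $n\to\infty$, uniformly over $1\le R\le\exp(n^c)$.*

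Some $k$ is admissible whenever $s>4$. In this regime the convergence theorem of [9] requires $s>2/(1-p)^n$, and this threshold tends to $2e>4$. Corollary 1 therefore covers every $s$ allowed there. One may take $k=4$ whenever $\alpha^{-4}+3\alpha^{4/(s-1)}<4$.

### 3.4 Upper Bounds and Comparison with (1+1)-LB-ES

The last theorem shows that the exponent cannot exceed one. It also shows that the slowdown disappears when the upper bound is removed from the algorithm.

**Theorem 3.** *The following hold on both problems.*

*(a) From any state with $F_0\le9NR^2$ and $M_0\le R$, (1+1)-LUB-ES has $\mathbb E[T]=O(R)$.*

*(b) From a standard start, (1+1)-LB-ES has $\mathbb E[T]=\Theta(\log R)$.*

**Corollary 2.** *Suppose $\psi_{q_*}(4)<1$. Start (1+1)-LUB-ES on SphereInt with all coordinates in $[R,3R]$ in absolute value, with $\sigma_0\in[\sqrt R,R]$, and with $\tau_{0,i}=1$ for all $i$. Then $\mathbb E[T]=\Theta(R)$.*

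From these states, the dependence on $R$ is the same as for unit-step mutation without any adaptation [10].

## 4 Numerical Values of the Exponents

This section evaluates our formulas for $\alpha=1.5$ and $p=1/N$, the values used in [9]. It involves no simulation.

For $s\ge5$ we have $\psi_{1/2}(1)<0.887$. Theorem 1 with $k=1$ and $\gamma=0.887$ gives the following bounds for any fixed $\sigma_0\ge\sigma_{\rm LB}$, including $\sigma_0=1$.

| $N$ | 5 | 10 | 20 | 200 |
|---|---|---|---|---|
| $\mathbb E[T]$ | $\Omega(R^{0.03})$ | $\Omega(R^{0.28})$ | $\Omega(R^{0.39})$ | $\Omega(R^{0.48})$ |

The last column covers the setting $d=n=100$, $s=5$, in which [9] observed linear convergence on SphereInt from nearby starting points.

In Corollary 1, one may take $k=1,2,3,4$ for $s=5,6,7,8$, respectively. The corresponding values of $\psi_{1/4}(k)$ are about $0.9967$, $0.9932$, $0.9926$, and $0.9949$. For $s\ge8$, Corollary 2 applies already with $d=n=1$, where $q_*=1/4$.

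## 5 Conclusion

The logarithmic runtime of (1+1)-LUB-ES in [9] does not extend to distant integer starting points. From a constant initial step-size and for small $p$, the upper bound raises $\mathbb E[T]$ from $\Theta(\log R)$ to a power of $R$. On SphereInt, under the conditions of Corollaries 1 and 2 with $k=4$, this power approaches or equals the largest possible one.

Several questions remain open. We have not determined the exact exponent in the setting of Theorem 1, we have proved Theorem 2 only for SphereInt, and we have not optimized its factor $n^7$. Our lower bounds all start from small integer standard deviations. They also do not cover algorithms with covariance matrix adaptation, such as [8], which have another means of correcting the ratios between coordinates.

## A Standard Facts

For an adapted integrable process $V_t$ and a bounded stopping time $\nu$,
$$\mathbb E[V_\nu-V_0]=\mathbb E\sum_{t<\nu}\mathbb E_t[V_{t+1}-V_t].\tag{4}$$
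Integrability is automatic below, because $F_t\le F_0$ and the scales at each fixed time lie between two positive constants. With $g_t=\mathbb E_t[F_t-F_{t+1}]\ge0$, identity (4) gives
$$\mathbb E\sum_{t<\nu}g_t\le F_0.\tag{5}$$

Given the past, the coordinates of $(u_t,w_t)$ are independent and symmetric. Since $|\lfloor x+1/2\rfloor|\le2|x|$,
$$\mathbb E_t|v_{t,j}|\le2\rho_{t,j},\qquad \mathbb E_t v_{t,j}^2\le4\rho_{t,j}^2,\qquad \mathbb E_tQ_t\le4NM_t^2.\tag{6}$$
The standard normal density is below $1/2$, and an interval $I$ of length $|I|$ contains at most $|I|+1$ integers. Hence
$$\Pr\nolimits_t(v_{t,j}\in I)\le\frac{|I|+1}{2\rho_{t,j}},\tag{7}$$
and the term $+1$ can be omitted for a continuous coordinate.

We also use three facts about the normal distribution. Every centered normal density is at most $1/(\sqrt{2\pi e}\,|x|)\le1/(4|x|)$ at $x\neq0$. For $x\ge0$ we have $2\Phi(-x)\le e^{-x^2/2}$. Finally, $\log\Phi(-x)\sim-x^2/2$ as $x\to\infty$.

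## B Proofs of Propositions

We omit the index $t$ when discussing a single iteration.

### B.1 Proofs of the Properties of the Success Rule

**Proof of Proposition 1.** (a) Suppose $(u,w)$ and $(-u,-w)$ both succeed. Then $Q=0$. On SphereInt this gives $u=0$. On LexicoSphereInt it gives $w=0$, and the tie-breaking rule then forces $u=0$. Since $u=0$ has probability zero, symmetry proves the claim.

(b) By symmetry,
$$P_t\ge\Pr\nolimits_t(L<-Q)=\tfrac12\Pr\nolimits_t(|L|>Q).\tag{8}$$
Let $h>0$. Given the other coordinates, $|L|\le h$ confines $v_j$ to an interval of length at most $2h/R$. By (6), (7), and Markov's inequality,
$$\Pr\nolimits_t(|L|\le Q)\le\Pr\nolimits_t(Q>h)+\Pr\nolimits_t(|L|\le h)\le\frac{4NM^2}h+\frac h{R\rho_j}+\frac1{2\rho_j}.$$
The last term is absent for a continuous coordinate. Minimizing over $h$ gives the claim.

(c) The event $A\cap\{Q\le R/2\}$ has probability at least $\Pr_t(A)-8NM^2/R$ and depends only on the magnitudes. Given such magnitudes, the signs are independent and uniform. With probability at least $1/4$, we have $2y_jv_j\le-R$ and the remaining terms of $L$ have a nonpositive sum. Then $L+Q\le-R/2$. ∎

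**Proof of Proposition 2.** Let $\varepsilon=(1-\beta^{-2})/(2\alpha^2)$, and let coordinate $j$ have scale $M_t$. Given the other coordinates, the event $-h\le L+Q\le0$ confines $(y_j+v_j)^2$ to an interval of length $h$. It therefore confines $v_j$ to at most two intervals of length at most $\sqrt h$. By (7), its probability is at most $(\sqrt h+1)/M_t$.

Suppose $P_t\ge\varepsilon$ and $M_t\ge4/\varepsilon$, and take $\sqrt h=\varepsilon M_t/4$. Then $F$ decreases by more than $h$ with probability at least $\varepsilon/2$, so $g_t\ge\varepsilon^3M_t^2/32$. Consequently, in all cases,
$$P_tM_t^2\le\varepsilon M_t^2+32\varepsilon^{-3}g_t+16\varepsilon^{-2}.$$
The update rules and $\sigma_{\rm LB}<1$ now give
$$\mathbb E_tM_{t+1}^2\le\alpha^2P_tM_t^2+\beta^{-2}M_t^2+1\le\frac{1+\beta^{-2}}2M_t^2+C'(g_t+1),$$
where $C'$ depends only on $\alpha$ and $s$. Apply (4) to $M_t^2$ and use (5). ∎

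**Proof of Proposition 3.** We have $\mathbb E_tX_{t+1}^{-k}=\psi_{P_t}(k)X_t^{-k}$. The function $\psi_q(k)$ decreases in $q$ and is at most $\beta^k$. Hence, on $\{t<\zeta\}=\{t+1\le\zeta\}$,
$$\mathbb E_tX_{t+1}^{-k}\le\gamma X_t^{-k}+(\beta/H)^k .$$
Thus $a_t=\mathbb E[X_t^{-k}\mathbf 1_{\{t\le\zeta\}}]$ satisfies $a_{t+1}\le\gamma a_t+(\beta/H)^k$. Iterating gives the claim. ∎

**Proof of Proposition 4.** Given a history, the frozen mutation has the law of the true mutation conditioned on $w_{t,i}=0$ for all $i\in J_t$. This condition has probability at least $(1-\bar p)^{|J_t|}$. So the true transition kernel dominates $(1-\bar p)^{|J_t|}$ times the frozen one.

Multiplying the kernels up to time $t$ on $G\cap\{\nu=t\}$ and summing over $t$ gives the first inequality. The second follows from Jensen's inequality conditional on $G$, together with $\widetilde{\mathbb E}[Z\mid G]\le\widetilde{\mathbb E}[Z]/\widetilde\Pr(G)$. ∎

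### B.2 Proof for the Polynomial Lower Bound

**Proof of Proposition 5.** We prove the first assertion by induction. Let $t+1<\omega$. After a success, the scales of $\ell$ and $j$ are multiplied by $\alpha$, and no scale grows by a larger factor. After a failure, the scales of $\ell$ and $j$ are divided by $\beta$, because $X_{t+1}\ge B_0>\sigma_{\rm LB}$. Every other scale is then at most $\max\{\sigma_{\rm LB},M_t/\beta\}\le\beta\rho_{t+1,\ell}$.

Choose $q<1/2$ with $\psi_q(k)=\gamma$. For $t<\zeta$, Proposition 1(b) gives
$$P_t\ge\frac12-\sqrt{\frac{4N\beta^2X_t}{R\delta^2}}-\frac1{4B_0}.$$
Choose $B_0$ large and $c>0$ small. Then $P_t\ge q$ whenever $X_t\le H:=cR\delta^2$, and Proposition 3 yields (2).

On $\{t<\zeta\}$, we have $X_t\ge1$. Using (7) and $k\le1$,
$$\Pr\nolimits_t(\omega=t+1)\le\frac1{X_t}+\mathbf 1_{\{X_t<\beta B_0\}}\le\bigl(1+(\beta B_0)^k\bigr)X_t^{-k}.$$
The event $\zeta=\omega=t+1$ implies $t<\zeta$. Summing over time, applying (2), and enlarging $C_0$ gives (3). ∎

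### B.3 Proofs for the Linear Lower Bound

**Proof of Proposition 6.** Write $L=U+W$ with $U=2\langle m,u\rangle$ and $W=2\langle\mu,w\rangle$. Let $S$ be the number of nonzero entries of $w$.

If $S=1$, then $|W|\ge R$. If $S\ge2$, reversing the sign of the first nonzero entry changes $W$ by at least $2R$, so at least one of the two signs gives $|W|\ge R$. This is the simplest case of the Littlewood–Offord argument [3]. Hence
$$\Pr\nolimits_t(|W|\ge R)\ge\Pr\nolimits_t(S=1)+\tfrac12\Pr\nolimits_t(S\ge2)=\tfrac12\bigl(1-\Pr\nolimits_t(S=0)+\Pr\nolimits_t(S=1)\bigr)\ge2q_* .\tag{9}$$
For the last step, put $p_i=\Pr_t(w_i\ne0)\ge p$ and note that
$$\Pr\nolimits_t(S=0)-\Pr\nolimits_t(S=1)=\prod_i(1-p_i)\cdot\Bigl(1-\sum_i\frac{p_i}{1-p_i}\Bigr)\le(1-p)^n\Bigl(1-\frac{np}{1-p}\Bigr)^+ .$$

Let $h=2M\sqrt{NR}$. If $h>R/2$, the claimed bound is negative, so assume $h\le R/2$. The variable $U$ is independent of $W$, and it is either centered normal or zero. Given $W$ with $|W|\ge R$, the event $|L|\le h$ puts $U$ in an interval of length $2h$ at distance at least $R/2$ from the origin. This has probability at most $h/R$. Therefore
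$$\Pr\nolimits_t(|L|>Q)\ge2q_*-\frac hR-\frac{4NM^2}h=2q_*-4M\sqrt{N/R},$$
and (8) completes the proof. ∎

**Proof of Proposition 7.** Constants in this proof depend only on $\alpha,s,d,q,k$. Note that $N\le(d+1)n$. By enlarging the final constant, we may assume that $n^7t^*R^{-k/4}$ is below any prescribed positive constant. Then $R/n^7$ is as large as we need, and
$$\lambda:=n^2t^*R^{-k/4}\le1,\qquad t^*\le\lambda R .$$
Define
$$\zeta=\inf\{t:\ \sigma_t<R^{1/4}\text{ or }\min_i|\mu_{t,i}|\le R/2\},\qquad \nu=\min\{\zeta,t^*\}.$$
We have $1\le\zeta\le T$, so it suffices to bound $\Pr(\zeta\le t^*)$. The update rules give
$$D_{t+1,i}=\begin{cases}D_{t,i}&\text{after a success with }w_{t,i}\ne0,\\ D_{t,i}/\alpha&\text{after a success with }w_{t,i}=0,\\ \max\{D_{t,i},\,\sigma_{\rm LB}/\sigma_{t+1}\}&\text{after a failure.}\end{cases}\tag{10}$$
Since $D_{0,i}\le\alpha R^{-1/2}\le R^{-1/4}$, it follows that $D_{t,i}\le R^{-1/4}$ and $M_t=\sigma_t$ for $t<\zeta$.

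*Step 1: bounds on the step-size.* Proposition 2 gives
$$\mathbb E\sum_{t<\nu}\sigma_t^2\le CnR^2.\tag{11}$$
Fix $q'<q$ with $\psi_{q'}(k)<1$, and let $H=\frac12(q-q')\sqrt{R/N}\le\sigma_0$. By Proposition 6, $P_t\ge q'$ whenever $t<\zeta$ and $\sigma_t\le H$. Proposition 3 then gives
$$\mathbb E\bigl[\sigma_t^{-k}\mathbf 1_{\{t\le\zeta\}}\bigr]\le CH^{-k}\le Cn^2R^{-k/2}.$$
Markov's inequality and a union bound over $1\le t\le t^*$ yield
$$\Pr(\sigma_\nu<R^{1/4})\le C\lambda.\tag{12}$$
For $t<\zeta$ we have $\sigma_t^{-4}\le R^{(k-4)/4}\sigma_t^{-k}$, so also
$$\mathbb E\sum_{t<\nu}\sigma_t^{-4}\le C\lambda/R.\tag{13}$$

In Steps 2 to 4 we fix an integer coordinate $i$ and write $\tau_t=\tau_{t,i}$ and $D_t=D_{t,i}$. Let $c_0=(1-\beta^{-1})/(2\alpha^2)$. Call iteration $t$ *open* if $\|m_t\|\ge c_0\sigma_t$. Let $I_t$ be the indicator that $t$ is open and $\tau_t\ge1$.

*Step 2: it suffices to count open iterations.* After a failure, $\tau_{t+1}\le\tau_t/\beta+1$. After a success, $\tau_{t+1}\le\alpha\tau_t$, and iteration $t+1$ is open unless $\|m_t+u_t\|<c_0\alpha\sigma_t$. By (7) for one continuous coordinate, this exception has probability at most $c_0\alpha$. Therefore
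$$\mathbb E_t\bigl[\tau_{t+1}\mathbf 1_{\{t+1\text{ not open}\}}\bigr]\le\frac{1+\beta^{-1}}2\,\tau_t+1 .$$
Summing over $t<\nu$ gives
$$\mathbb E\sum_{t<\nu}\tau_t\mathbf 1_{\{t\text{ not open}\}}\le\tau_0+t^*+\frac{1+\beta^{-1}}2\,\mathbb E\sum_{t<\nu}\tau_t .$$
Open iterations with $\tau_t<1$ contribute at most $t^*$ to $\sum_{t<\nu}\tau_t$. Rearranging, we obtain
$$\mathbb E\sum_{t<\nu}\tau_t\le C\Bigl(t^*+\mathbb E\sum_{t<\nu}I_t\tau_t\Bigr).\tag{14}$$

*Step 3: open iterations reduce $D_t$.* Let $t<\zeta$ and $I_t=1$. The event
$$\Bigl\|\xi_t+\frac{c_0}2\frac{m_t}{\|m_t\|}\Bigr\|\le\frac{c_0}4$$
has a positive probability that depends only on $d$ and $c_0$. On this event $\|m_t+u_t\|\le\|m_t\|-c_0\sigma_t/4$, and hence
$$\|m_t\|^2-\|m_t+u_t\|^2\ge c_0^2\sigma_t^2/4 .$$

Independently, $w_{t,i}=0$ has probability at least $1/(3\tau_t)$, because $\tau_t\ge1$. Given $w_{t,i}=0$, we have $\langle\mu_t,w_t\rangle\le0$ with probability at least $1/2$. By (6), the conditional probability of $\|w_t\|^2\ge c_0^2\sigma_t^2/4$ is at most $16nR^{-1/2}/c_0^2\le1/4$. So with conditional probability at least $1/4$, the integer part adds less than $c_0^2\sigma_t^2/4$ to the objective. Together,
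$$\Pr\nolimits_t(\text{success},\ w_{t,i}=0)\ge c/\tau_t .$$
By (10), for all $t<\zeta$,
$$\mathbb E_t\bigl[D_{t+1}^4-D_t^4\bigr]\le-c\,(1-\alpha^{-4})\,I_t\frac{D_t^4}{\tau_t}+\beta^4\sigma_t^{-4}.$$
We have $D_0^4\le\alpha^4\sigma_0^{-4}$, and $\sigma_0^{-4}$ is the first term of the sum in (13). Thus (4) and (13) give
$$\mathbb E\sum_{t<\nu}I_t\frac{D_t^4}{\tau_t}\le C\lambda/R.\tag{15}$$

*Step 4: interpolation.* Since $D_t=\tau_t/\sigma_t$, we have the identity
$$\tau_t=(\sigma_t^2)^{2/3}\,(D_t^4/\tau_t)^{1/3}.$$
Hölder's inequality, with (11) and (15), gives
$$\mathbb E\sum_{t<\nu}I_t\tau_t\le C(nR^2)^{2/3}(\lambda/R)^{1/3}=CRn^{2/3}\lambda^{1/3}.$$
By (14) and $t^*\le\lambda R$, a bound of the same form holds for $\mathbb E\sum_{t<\nu}\tau_t$.

The event $|\mu_{\nu,i}|\le R/2$ requires $\sum_{t<\nu}|w_{t,i}|\ge R/4$. By (6) and Markov's inequality, it has probability at most $Cn^{2/3}\lambda^{1/3}$. A union bound over $i$, together with (12), gives
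$$\Pr(\zeta\le t^*)\le Cn^{5/3}\lambda^{1/3}=C\bigl(n^7t^*R^{-k/4}\bigr)^{1/3}.\qquad∎$$

## C Proofs of Main Theorems

**Proof of Theorem 1.** Let $j$ be the last integer coordinate. Let $\ell$ be the first continuous coordinate on SphereInt, and the first integer coordinate on LexicoSphereInt. With $B_0$ and $C_0$ from Proposition 5, fix $B\ge B_0$ such that $(C_0+1)B^{-k}\le1/4$. Put $\Lambda=R^{\kappa/2}\le R^{1/4}$.

We describe four consecutive phases and bound the probability of each, uniformly over the states left by the previous one. By the strong Markov property these bounds multiply. Time is reset to zero at the start of each phase.

*Phase 1: coordinate $\ell$ moves ahead.* Require $K$ failures, which lead to (1). Then require successes with $|v_\ell|\ge1$, $v_j=0$, and $Q\le R/2$ until $\rho_\ell\ge B$. This takes $O(1)$ iterations. By Proposition 1(c) for coordinate $\ell$, each has probability $\Omega(1)$. Afterwards
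$$B\le\rho_\ell\le\alpha B,\qquad M\le\beta\rho_\ell,\qquad \rho_j=\sigma_{\rm LB},$$
and $y$ has moved by $O(\sqrt R)$.

*Phase 2: its scale grows to $\Lambda$.* Freeze coordinate $j$, so that $\rho_{t,j}=\sigma_{\rm LB}$ throughout. Apply Proposition 5 to the pair $(\ell,\ell)$, for which $\delta=1$. Let $\zeta$ be the first time at which $t=\omega$, or $X_t\ge\Lambda$, or $\|y_t-y_0\|>R/8$. For large $R$, we have $|y_{t,\ell}|\ge R/2$ before $\zeta$.

Let $t_1=\lceil k\log\Lambda/\log(1/\gamma)\rceil$. By (2) and (3),
$$\widetilde\Pr(\zeta>t_1)\le\Lambda^k\bigl(\gamma^{t_1}B^{-k}+C_0R^{-k}\bigr)\le B^{-k}+o(1),$$
$$\widetilde\Pr(\zeta=\omega\le t_1)\le C_0B^{-k}+o(1).$$
Before $\zeta$ we have $M_t\le\beta\Lambda$. By (6), the probability that $\zeta\le t_1$ and $\|y_\zeta-y_0\|>R/8$ is therefore $O(t_1\Lambda/R)=o(1)$.

So with frozen probability at least $1/2$, the phase ends at a time $\zeta\le t_1$, the vector $y$ has stayed within $R/8$ of its value at the start of the phase, and
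$$\Lambda\le\rho_\ell\le\alpha\Lambda,\qquad M\le\beta\rho_\ell,\qquad \rho_j=\sigma_{\rm LB}.$$
By the first inequality of Proposition 4, the true process does the same with probability at least
$$\tfrac12(1-p)^{t_1}\ge\tfrac12(1-p)R^{-\theta}.$$

*Phase 3: coordinate $j$ leaves the lower bound.* Require successes with $v_\ell\ne0$, $v_j\ne0$, and $Q\le R/2$ until $\rho_j\ge B$. This takes $O(1)$ iterations, during which $M^2=O(\Lambda^2)=o(R)$. By Proposition 1(c), each has probability at least $p^2/8$ for large $R$. Afterwards
$$\rho_j\ge B,\qquad M\le\beta\rho_\ell=O(\Lambda),\qquad \delta:=\rho_j/\rho_\ell=\Theta(R^{-\kappa/2}),\qquad |y_j|\ge3R/4 .$$

*Phase 4: the ratio persists.* Apply Proposition 5 to the pair $(\ell,j)$. Let $\zeta$ be the first time at which $t=\omega$ or $|y_{t,j}|\le R/2$, and let $t^*=\lfloor cR^\kappa\rfloor$ with $c\le1$. Since $k(1-\kappa)=\kappa$, we have $(R\delta^2)^k=\Theta(R^\kappa)$. Hence (3) gives
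$$\Pr(\zeta=\omega\le t^*)\le\tfrac14+O(c).$$
Before $\zeta$ we have $\rho_{t,j}\le\delta M_t$. By (6), the Cauchy–Schwarz inequality, and Proposition 2,
$$\mathbb E\sum_{t<\min\{\zeta,t^*\}}|v_{t,j}|\le2\delta\sqrt{t^*}\,\Bigl(\mathbb E\sum_{t<t^*}M_t^2\Bigr)^{1/2}=O(\sqrt c\,R).$$
So the probability that $\zeta\le t^*$ and $|y_{\zeta,j}|\le R/2$ is $O(\sqrt c)$. The implied constants do not depend on $c$. For small $c$ we conclude that $\Pr(\zeta>t^*)\ge1/2$.

All four phases occur with probability $\Omega(R^{-\theta})$. In that case $|y_j|>R/2$ throughout, so $T>cR^\kappa$. Decreasing $c$ if necessary completes the proof. ∎

**Proof of Theorem 2.** Constants depend only on $\alpha,s,d,q,k$. As in Proposition 7, we may assume that $n^7t^*R^{-k/4}$ is below a prescribed constant. Then $R/n^7$ is large.

With probability at least $2^{-K}$, the process reaches (1) without moving. Reset time there. Inequality (9) with all $p_i=p$ shows that $2q\le2q_*\le\Pr(S\ge1)\le np$. Chebyshev's inequality gives $p\le4\sigma_{\rm LB}^2$. Hence $\sigma_{\rm LB}^2\ge q/(2n)$, and the step-size after the reset satisfies $R^{-1/4}\le\sigma_0<1$.

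Freeze $J_t=\{i:\tau_{t,i}>\sigma_{\rm LB}\}$. In the frozen process, $\tau_{t,i}\le\alpha\sigma_{\rm LB}$ at all times, so Proposition 4 applies with the stated $\bar p$. Let $\zeta$ be the first time at which
$$\sigma_t<R^{-1/2},\quad\text{or}\quad\sigma_t\ge R^{1/2},\quad\text{or}\quad\|y_t-y_0\|>R/4 .$$
Put $\gamma=\psi_q(k)$, $t_1=\lceil k\log R/\log(1/\gamma)\rceil$, and $\nu=\min\{\zeta,t_1\}$.

For $t<\zeta$ we have $M_t^2/\sigma_t\le\max\{\sigma_t,\alpha^2/\sigma_t\}\le\alpha^2\sqrt R$. Proposition 1(b) for a continuous coordinate gives
$$P_t\ge\tfrac12-2\alpha\sqrt N R^{-1/4}\ge\tfrac14\ge q .$$
Proposition 3 with $H=\infty$ then yields $\widetilde{\mathbb E}[\sigma_t^{-k}\mathbf 1_{\{t\le\zeta\}}]\le\gamma^tR^{k/4}$. Consequently,
$$\widetilde\Pr(\zeta>t_1)\le R^{k/2}\gamma^{t_1}R^{k/4}\le R^{-k/4},\qquad \widetilde\Pr(\sigma_\nu<R^{-1/2})\le\frac{R^{-k/4}}{1-\gamma}.$$
Before $\zeta$ we have $M_t\le\sqrt R$. By (6) and $n\le R^{1/7}$,
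$$\widetilde\Pr(\|y_\nu-y_0\|>R/4)\le8t_1\sqrt{N/R}\le CR^{-1/3}.$$

Let $G$ be the event that $T>\nu$ and the state at time $\nu$ satisfies the hypotheses of Proposition 7. In the frozen process, $G$ occurs whenever the three events just estimated do not. Hence
$$\widetilde\Pr(G)\ge1-CR^{-k/12}\ge\tfrac12.\tag{16}$$

It remains to bound $Z=\sum_{t<\nu}|J_t|$. Let $Y_t=\sum_i\lceil\log_\beta(\tau_{t,i}/\sigma_{\rm LB})\rceil$, so that $Y_0=0$ and $Y_t\ge0$. The term of an unfrozen coordinate increases with probability at most $p$, and then by $\lceil s-1\rceil\le s$. The term of a frozen coordinate never increases, and it drops by one after each failure. By Proposition 1(a),
$$\widetilde{\mathbb E}_t[Y_{t+1}-Y_t]\le snp-|J_t|/2 .$$
So (4) gives $\widetilde{\mathbb E}Z\le2snp\,t_1$. Since $t_1\le C\log R$, Proposition 4 and (16) give
$$\Pr(G)\ge\widetilde\Pr(G)\,(1-\bar p)^{4snp\,t_1}\ge\bigl(1-CR^{-k/12}\bigr)R^{-\vartheta}.$$
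Now apply Proposition 7 at time $\nu$, and use $R^{-k/12}\le(n^7t^*R^{-k/4})^{1/3}$. This proves the probability bound. Taking $t^*=\lfloor cR^{k/4}/n^7\rfloor$ for a small $c>0$ gives the bound on $\mathbb E[T]$. ∎

**Proof of Corollary 1.** Since $np/(1-p)=n/(n+d-1)\to1$, we have $q_*\to1/4$. Choose $q<1/4$ with $\psi_q(k)<1$. Assumption A then holds for all large $n$.

Let $x=1/(2\sigma_{\rm LB})$. From $2\Phi(-x)=p$ we get $x^2/2\sim\log n$. Hence
$$\bar p\le e^{-x^2/(2\alpha^2)}=n^{-1/\alpha^2+o(1)}.$$
Together with $np\le1$ and Theorem 2, this proves (a).

In (b) we have $K=0$, and $R^{-\vartheta}\to1$ uniformly over the stated range. If $R^{k/4}<n^8$, the claim holds because $T\ge1$. Otherwise take $t^*=\lfloor R^{k/4}/n^8\rfloor$ in Theorem 2. ∎

**Proof of Theorem 3.** Let $\nu=\min\{T,t^*\}$ for an arbitrary integer $t^*$. By monotone convergence, for the upper bounds it suffices to bound $\mathbb E\nu$ uniformly in $t^*$.

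For $t<T$, some integer coordinate exceeds $R/2$ in absolute value, and it mutates with probability at least $p$. For either algorithm, Proposition 1(c) therefore gives
$$M_t^2\le\frac{pR}{16N}\quad\Longrightarrow\quad P_t\ge\frac p8\ \text{ and }\ g_t\ge\frac{pR}{16}.\tag{17}$$

(a) By (17), we have $g_t+NM_t^2\ge pR/16$ for every $t<T$. Summing and applying (5) and Proposition 2,
$$\frac{pR}{16}\,\mathbb E\nu\le F_0+CN(F_0+M_0^2+\mathbb E\nu).$$
For large $R$ this gives $\mathbb E\nu=O(R)$.

(b) For (1+1)-LB-ES from a standard start, all $\tau_{t,i}$ are equal and at least $\sigma_t$, so they equal $M_t$. The process $r_t=\log M_t$ increases by $\log\alpha$ after a success and decreases by at most $\log\beta$ after a failure.

Fix $q\in(1/s,1/2)$, so that $\Delta:=q\log\alpha-(1-q)\log\beta>0$. By Proposition 1(b) and (17), there are constants $B\ge1$ and $c>0$ such that, for large $R$ and $t<T$,
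$$P_t\ge p/8\ \text{ if }M_t\le B,\qquad P_t\ge q\ \text{ if }B\le M_t\le cR .$$
Choose $a>0$ with $\alpha^ap/8\ge2$, put $r^*=\log(\alpha B)$, and define
$$h(r)=\begin{cases}e^{a(r-r^*)}/a,&r\le r^*,\\ 1/a+r-r^*,&r\ge r^*.\end{cases}$$
This function is positive, increasing, convex, and 1-Lipschitz. If $M_t\le B$, successes alone give
$$\mathbb E_th(r_{t+1})\ge2h(r_t)\ge h(r_t)+h(\log\sigma_{\rm LB}).$$
If $B\le M_t\le cR$, Jensen's inequality gives
$$\mathbb E_th(r_{t+1})\ge h(r_t+\Delta)\ge h(r_t)+\Delta\,h'(\log B).$$

Let $V_t=\min\{h(r_t),h(\log(\alpha cR))\}$, so that $0\le V_t=O(\log R)$. For $t<T$, its drift is at least a constant $c_1>0$ when $M_t\le cR$, and at least $-\log\beta$ otherwise. By (4) and Proposition 2,
$$c_1\mathbb E\nu\le O(\log R)+\frac{c_1+\log\beta}{c^2R^2}\,\mathbb E\sum_{t<\nu}M_t^2\le O(\log R)+O\Bigl(\frac{\mathbb E\nu}{R^2}\Bigr).$$
Hence $\mathbb E[T]=O(\log R)$.

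Conversely, $M_t\le\alpha^t\sigma_0$. By (6), an integer coordinate moves by $O(\sqrt R)$ in expectation during the first $\frac12\log_\alpha R$ iterations. Markov's inequality gives $\mathbb E[T]=\Omega(\log R)$. ∎

**Proof of Corollary 2.** Apply Proposition 7 with $q=q_*$, $k=4$, and $t^*=\lfloor cR/n^7\rfloor$ for a small $c>0$. This gives $\Pr(T>t^*)\ge1/2$, so $\mathbb E[T]=\Omega(R)$. The upper bound is Theorem 3(a). ∎
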